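\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\load}{\mathsf{L}}
\newcommand{\lin}{\mathsf{L}_{\mathrm{lin}}}

\begin{document}

\title{The Optimal Backhaul Load of Linear Edge Coded Caching in Large Balanced Satellite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-tier satellite network, cache-aided relays share a broadcast backhaul link, and each cache-less user is connected to one or more relays. We determine to leading order the minimum average backhaul load of linear schemes as the number of relays grows. We assume a fixed cache fraction, a bounded number of relays per user, evenly loaded relays, and far fewer users per relay than files. If users download only their own file, the gains of maximum distance separable (MDS) caching and of coded caching multiply, and no linear scheme does better. This holds for equiprobable files, and for every popularity when the number of users per relay grows faster than the logarithm of the number of relays. For equiprobable files, equally connected users and small pairwise overlaps of coverage, we also find the exact leading-order trade-off between backhaul load and user download. Finally, for every topology, all access link capacities and all codes, we bound the load from above and below by a local congestion parameter. These bounds allow a small change in cache size and assume that no file is much less popular than average. Their constants do not depend on the size of the network.
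\end{abstract}

\section{Introduction}

A satellite reaches many ground relays with one transmission, but all of them share its capacity. Caches at the relays relieve this link in two ways. With MDS caching, a user covered by several relays collects distinct coded packets from each of them \cite{femto,bioglio}. With coded caching, one transmission carries different content to relays that store different fragments \cite{MAN}.

Recayte \cite{recayte} compared the two techniques for two relays and any number of users. In the edge coded caching (ECC) scheme of that work, the relays decode the backhaul signal and forward only the requested fragments. Its load was computed for equiprobable files and simulated for Zipf popularity. No lower bound was given, and larger networks were not treated.

Several related models have been studied. For users connected to one cache, the optimal worst-case load is known under uncoded placement \cite{parrinello}. With one user per cache, the load under arbitrary placement is known within a factor of about two \cite{YMA}. Hachem et al.\ \cite{hachem} combined the local and multicast gains on a cyclic topology by coloring the caches, and showed that a square-root allocation of memory to popularity levels is order-optimal. Much larger gains arise when every set of $r$ caches has its own user \cite{muralidhar}, and these are optimal under uncoded placement \cite{brunero}. In that model, however, users hear the server and read the caches without limit. Recent works consider arbitrary topologies under uncoded placement \cite{yang} and costs for reading the caches \cite{huang}. None of these results tells us how well the architecture of \cite{recayte} can perform in a large network, or how much it loses by decoding at the relays.

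We address both questions. Let $K$ relays, each storing a fraction $\mu$ of a library of $N$ files, serve $U$ users. Let $U_h$ of the users be connected to $h$ relays, and let
\begin{equation}\label{eq:D}
D(m)=\sum_h U_h(1-hm)^+
\end{equation}
be the load of MDS caching with cache fraction $m$ when the requests are distinct.

Our first two results concern linear schemes, including those that code across files, in the large balanced networks defined in Section~\ref{sec:model}. If each user downloads just one file and files are equiprobable, the optimal load is
\[
\frac{D(\mu)}{K\mu}+o\Big(\frac UK\Big).
\]
Theorem~\ref{th:one} proves this and extends it to every popularity when $U/K$ grows faster than $\ln K$. Next, let files be equiprobable, let every user have $r$ relays and download at most $\rho$ files, and let any two relays share $o(U/K)$ users. Theorem~\ref{th:two} shows that the optimal load is
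\[
\frac UK\Big(\frac{P(P-r\mu)^+}{\mu}+o(1)\Big),\qquad P=r-(r-1)\rho .
\]
Theorem~\ref{th:three} drops linearity and balance and allows arbitrary access link capacities. It determines the load up to a small change of $\mu$ and a factor independent of the network size, provided that every file has probability at least a constant times $1/N$.

Our first scheme uses evaluation points that depend on the fragment index, as in the regenerating codes of Ye and Barg \cite{yebarg}. The second combines multicast messages like those of \cite{muralidhar} with gradient coding \cite{yeabbe,jahani}. The converse for linear schemes uses a Harder--Narasimhan filtration \cite{HN} and a leave-one-out argument of the kind used in learning theory \cite{BE}.

\subsubsection*{Notation}
We write $(x)^+=\max(0,x)$. Sizes, entropies and dimensions are measured in files. For subspaces $A$ and $B$, we write $\dim(A|B)=\dim(A+B)-\dim B$. A quantity indexed by relays is extended to sets by summation, e.g.\ $\beta_u(\cJ)=\sum_{k\in\cJ}\beta_{u,k}$.

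\section{System Model}\label{sec:model}

A satellite holds $N$ independent files $W_1,\dots,W_N$, each made of $F$ independent uniform symbols of a finite field. Relay $k\in\{1,\dots,K\}$ stores a function $Z_k$ of the library of size at most $M=\mu N$, with $0<\mu<1$. User $u$ has no cache and no satellite link. It is connected to a set $\cS_u$ of relays, with $1\le|\cS_u|\le r$.

After the placement, the users draw their requests $d_u$ independently from a distribution $(p_1,\dots,p_N)$, and the requests become known to all nodes. The satellite broadcasts a signal $X$ to the relays. Relay $k\in\cS_u$ computes a message from $X$ and $Z_k$ and sends it to user $u$ on a dedicated link. The user must recover $W_{d_u}$ from these messages without error. Signal lengths may depend on the requests, and the load $\load$ is the expected length of $X$. The field and $F$ are design choices. Cache sizes and link parameters are taken to be rational.

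The \emph{download} of a user is the total length of its messages. A download of one file is the architecture of \cite{recayte}. A scheme is \emph{linear} if the placement is linear and, for each request vector, so are the maps of the satellite and of the relays. We denote by $\lin(\rho)$ the infimum of $\load$ over linear schemes in which no download exceeds $\rho\ge1$.

Among the $U_h$ users with $h$ relays, let $a_h$ be the largest number connected to the same relay. We set
\[
a=\sum_h a_h,\qquad \gamma=\sum_h\Big(a_h-\frac{hU_h}{K}\Big)\ge0 .
\]
No relay has more than $a$ users, and $\gamma=0$ when all relays have the same number of users of each kind. We also denote by $Q_j$ the largest number of users that have the same $j$ relays in common.

By \emph{large balanced networks} we mean a sequence of networks with $r$ and $\mu$ fixed and
\begin{equation}\label{eq:large}
K\to\infty,\qquad \gamma=o(U/K),\qquad U/K=o(N).
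\end{equation}
In particular, $a=O(U/K)$. Regular grids, rings and many copies of the symmetric two-relay network of \cite{recayte} all have $\gamma=0$. The total number of users may far exceed $N$, so repeated requests are allowed.

We now describe the two schemes used in the paper.

\subsection*{MDS Edge Coded Caching Scheme}

This scheme keeps the MDS property across relays and still lets each relay cancel interference on its own.

\begin{proposition}\label{pr:mds}
In every network, a linear scheme with rational cache fraction $m\in(0,1]$ and download one serves every request vector with load
\begin{equation}\label{eq:mds}
\max_{\cA\ne\emptyset}\ \frac1{m|\cA|}\sum_{u:\,\cS_u\subseteq\cA}(1-|\cS_u|m)^+
\ \le\ \frac1m\max_k\sum_{u:\,k\in\cS_u}\frac{(1-|\cS_u|m)^+}{|\cS_u|},
\end{equation}
where $\cA$ ranges over sets of relays. The placement does not depend on the users.
\end{proposition}

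\begin{proof}
Write $m=c/n$ and divide each cache into $c$ \emph{units}. Give unit $j\in\{1,\dots,cK\}$ the field elements $\lambda_{j,s}$, $s\in\mathbb Z_n$, where all $cKn$ elements are distinct. Split each file into $T=c\cdot K!$ stripes. Split each stripe $g$ into fragments $g[\bs]$, $\bs\in\mathbb Z_n^{cK}$, each of which is a polynomial of degree less than $n$. Unit $j$ stores the value $g[\bs](\lambda_{j,s_j})$ for every stripe $g$ and every $\bs$. This is a fraction $1/n$ of the library.

Delivery takes place in rounds. In a round, each unit $j$ that is not idle is given a stripe $g_j$ and a shift $\ell_j\in\{1,\dots,n-1\}$. With $\be_j$ the $j$th unit vector, the satellite sends the polynomials
\[
X[\bs]=\sum_j g_j[\bs+\ell_j\be_j],\qquad \bs\in\mathbb Z_n^{cK},
\]
at a cost of $1/T$. Unit $j$ evaluates $X[\bs]$ at $\lambda_{j,s_j}$. Every term other than its own has an index with $j$th coordinate $s_j$, so the unit has stored the value of that term. It therefore learns $g_j[\bs](\lambda_{j,s_j-\ell_j})$ for all $\bs$.

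The relays of user $u$ store $|\cS_u|c$ values of each fragment. For each stripe of the requested file, create $(n-|\cS_u|c)^+$ tasks with distinct shifts. Each task may be given to any unit of a relay in $\cS_u$. The stored and the delivered values are then taken at distinct points, and the user recovers each fragment from $n$ of them.

Suppose that there are $R$ rounds. A set $\cA$ of relays offers $Rc|\cA|$ pairs of a unit and a round, and $Tn\sum_{u:\cS_u\subseteq\cA}(1-|\cS_u|m)^+$ tasks are confined to $\cA$. By Hall's theorem, all tasks can be scheduled when $R/T$ equals the left side of \eqref{eq:mds}. This $R$ is an integer by the choice of $T$. The inequality in \eqref{eq:mds} follows by sharing the term of each user equally among its relays.
\end{proof}

\begin{example}
Let $m=1/3$. Fragments are polynomials of degree at most two, and each relay stores one value of each. A user with one relay lacks two values, and a user with two relays lacks one. A broadcast of one file gives every relay one more value of each fragment of a file of its choice, however many relays there are.
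\end{example}

\subsection*{Joint Cancellation Scheme}

With a larger download, the relays of a user can cancel interference together. Let the link from relay $k$ to user $u$ have capacity $\beta_{u,k}$, with $\beta_u(\cS_u)\ge1$. We define the \emph{congestion} at cache fraction $m$ as
\begin{equation}\label{eq:cong}
C(m)=\max_{\cJ\neq\emptyset}\ \big|\{u:\ \cJ\subseteq\cS_u,\ \ |\cJ|m+\beta_u(\cS_u\setminus\cJ)<1\}\big| .
\end{equation}
It counts the users for which the caches in $\cJ$, together with all their links from outside $\cJ$, amount to less than one file.

\begin{example}
A user receives one symbol $y_k$ from each of three relays and forms $(y_1+y_3,\,y_2+y_3)$. Any two relays that know a vector $(v_1,v_2)$ can add it to this result, using $(v_1,v_2,0)$, $(v_1-v_2,0,v_2)$ or $(0,v_2-v_1,v_1)$. By linearity, any number of interfering terms, each known to two relays, can be removed with download $3/2$.
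\end{example}

\begin{proposition}\label{pr:joint}
In every network and for every rational $\varepsilon\in(0,\mu]$, a linear scheme that respects the link capacities serves every request vector with load at most $2^{r+1}\lceil1/\varepsilon\rceil^r\,C(\mu-\varepsilon)$.
\end{proposition}

\begin{proof}
\emph{Placement.} Let $m=\mu-\varepsilon$ and $q=\lceil1/\varepsilon\rceil$. An MDS code maps each file to $K$ private blocks of size $m$ and one common block of size one. Relay $k$ stores the $k$th private block. The common block is split into equal fragments $g[\bs]$, $\bs\in\mathbb Z_q^K$, and relay $k$ stores those with $s_k=0$.

\emph{Remaining demand.} Each relay $k\in\cS_u$ sends user $u$ a part of size $\min(m,\beta_{u,k})$ of its private block. The user then lacks $\delta_u=1-\sum_{k\in\cS_u}\min(m,\beta_{u,k})$. Discard the users with $\delta_u\le0$. The others need only the first fraction $\delta_u$ of each common fragment. The relays in $\cA_u=\{k\in\cS_u:\beta_{u,k}>m\}$ have spare capacities $b_{u,k}=\beta_{u,k}-m$, and for $\cJ\subseteq\cA_u$ we have
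\begin{equation}\label{eq:spare}
\delta_u-b_u(\cA_u\setminus\cJ)=1-|\cJ|m-\beta_u(\cS_u\setminus\cJ).
\end{equation}
Taking $\cJ=\emptyset$ gives $b_u(\cA_u)\ge\delta_u$. Taking $\cJ=\cA_u$ shows that $C(m)\ge1$ if any user remains.

\emph{Grouping.} Say that $v\neq u$ blocks $u$ if $b_u(\cA_u\setminus\cA_v)<\delta_u$. In that case $\cJ=\cA_u\cap\cA_v$ is nonempty, and by \eqref{eq:spare} user $u$ is counted for $\cJ$ in \eqref{eq:cong}. Each user thus blocks at most $(2^r-1)C(m)$ others. Join two users if either blocks the other. Every subgraph has average degree at most $2(2^r-1)C(m)$, so the graph has a proper coloring with $2^{r+1}C(m)$ colors.

\emph{Broadcast.} Fix a color. For each $\bs\in\mathbb Z_q^K$ and $\mathbf v\in\mathbb Z_q^r$, the satellite sends a sum over the users $u$ of that color for which $\bs$ vanishes on $\cA_u$. User $u$ contributes the fragment of its file whose index is $\bs$ with the coordinates in $\cA_u$ replaced by the first $|\cA_u|$ entries of $\mathbf v$. The cost is $q^r$ per color. Every common fragment of the file of $u$ occurs in such a sum.

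\emph{Forwarding.} Fix one fragment for $u$ and one sum containing it. The fragment equals the sum minus the terms of the other users $v$. The sum is known to all relays in $\cA_u$. The term of $v$ is stored by all relays in $\cA_u\setminus\cA_v$, because its index vanishes there. Each of these sets has spare capacity at least $\delta_u$.

Let fragments have $f$ symbols, with $f$ suitably divisible, and keep their first $\delta_uf$ symbols. Take a Vandermonde matrix with $\delta_uf$ rows and assign $b_{u,k}f$ of its columns to relay $k$. The columns of any set of spare capacity at least $\delta_u$ span the whole space. Hence each term can be written as a combination of the columns of the relays that know it, with coefficients given by a fixed linear map. Each relay adds its coefficients over all terms, with the proper signs, and sends the result. The user multiplies by the matrix and obtains the required part of the fragment. Over all fragments, relay $k$ sends $b_{u,k}$.
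\end{proof}

\section{Subspace Filtrations Applied to Caching}\label{sec:filt}

In this section we prepare the converse. Fix a linear scheme with download at most $\rho$. Identify each linear function of the library with the space of linear forms that it determines. The files $W_i$ are then independent subspaces of dimension one, and they span the whole space.

We first show that a small download forces the relays to decode.

\begin{lemma}\label{le:direct}
Let $P=r-(r-1)\rho$. For every request vector and every user $u$, there are subspaces $Y_{k,u}\subseteq W_{d_u}\cap(X+Z_k)$, $k\in\cS_u$, whose sum has dimension at least $P$.
\end{lemma}

\begin{proof}
Shrink the messages of $u$ to subspaces $H_k\subseteq X+Z_k$ whose sum is unchanged and direct. This sum contains $W_{d_u}$ and has some dimension $\rho'\in[1,\rho]$. The subspaces $Y_{k,u}=H_k\cap W_{d_u}$ are independent and satisfy $\dim Y_{k,u}\ge\dim H_k+1-\rho'$. Their sum has dimension at least $\rho'-|\cS_u|(\rho'-1)\ge P$.
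\end{proof}

Next, we order the library according to how many relays store or request each part of it. For a given request vector, let
\[
E_k=Z_k+\sum_{u:\,k\in\cS_u}W_{d_u},\qquad e(V)=\sum_{k}\dim(V\cap E_k).
\]
The function $e$ is supermodular, that is, $e(V)+e(V')\le e(V+V')+e(V\cap V')$. For each $\tau\ge0$ there is therefore a largest subspace $V_\tau$ that maximizes $e(V)-\tau\dim V$, and $V_0$ is the whole space. Denote the maximum by $N\varphi(\tau)$. The function $\varphi$ is convex, piecewise linear and zero for $\tau\ge K$. Away from its finitely many corners it is differentiable, and
\begin{equation}\label{eq:phi}
\varphi'(\tau)=-\frac{\dim V_\tau}{N},\qquad \varphi(0)\le t:=\frac{K(M+a)}N .
\end{equation}

The subspaces $V_\tau$ depend on the requests. The next lemma shows that a single request has little influence on them.

\begin{lemma}\label{le:stable}
Let $\tilde e$ be another supermodular function, with largest maximizers $\tilde V_\tau$, and let $e-\tilde e$ take its values in an interval of length $\ell$. Then $\dim(V_{\tau+\Delta}|\tilde V_\tau)\le\ell/\Delta$ for all $\tau\geq0$ and $\Delta>0$. The same holds with the two functions exchanged.
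\end{lemma}

\begin{proof}
Put $V=V_{\tau+\Delta}$, $\tilde V=\tilde V_\tau$ and $x=\dim(V|\tilde V)$. By optimality and supermodularity,
\[
(\tau+\Delta)x\le e(V)-e(V\cap\tilde V)\le\ell+\tilde e(V)-\tilde e(V\cap\tilde V)\le\ell+\tilde e(V+\tilde V)-\tilde e(\tilde V)\le\ell+\tau x.\qedhere
\]
\end{proof}

Taking $\tilde e=e$ shows that $V_\tau$ decreases with $\tau$. For a subspace $H$, we define the nonnegative step function
\[
G_H(\tau)=e(H+V_\tau)-e(V_\tau).
\]

\begin{lemma}\label{le:int}
Every subspace $H$ satisfies $\int_0^\infty G_H(\tau)\,\tau^{-2}\,d\tau\le\dim H$.
\end{lemma}

\begin{proof}
Let $\sigma<\tau$. Supermodularity applied to $H+V_\tau$ and $V_\sigma$, followed by the optimality of $V_\tau$, gives
\[
G_H(\tau)-G_H(\sigma)\le e\big((H+V_\tau)\cap V_\sigma\big)-e(V_\tau)\le\tau\big[\dim(H|V_\tau)-\dim(H|V_\sigma)\big].
\]
Divide by $\tau$ and sum along the grid $\tau_j=j\eta$. Since $G_H(0)=0$, summation by parts yields
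\[
\sum_{j\ge1}G_H(\tau_j)\big(\tau_j^{-1}-\tau_{j+1}^{-1}\big)\le\dim H .
\]
The claim follows from Fatou's lemma as $\eta\to0$.
\end{proof}

With $H=X$, Lemma~\ref{le:int} shows that for every $\Delta>0$
\begin{equation}\label{eq:loadint}
\load\ \ge\ \int_0^\infty\frac{\E[G_X(\tau+2\Delta)]}{(\tau+2\Delta)^2}\,d\tau .
\end{equation}
It remains to bound $G_X$ from below. Number the files in any fixed order, let $B_i=V_\tau+W_1+\dots+W_{i-1}$, and set
\[
w_i(\tau)=\dim B_{i+1}-\dim B_i,\qquad z_{k,i}(\tau)=\dim(E_k\cap B_{i+1})-\dim(E_k\cap B_i).
\]
Here $w_i\in[0,1]$ is the part of file $i$ that is new given $B_i$, and $z_{k,i}\ge0$ is the amount of it that $E_k$ reveals.

\begin{lemma}\label{le:key}
For all $\tau\ge0$ and $\Delta>0$,
\[
\E[G_X(\tau+2\Delta)]\ \ge\ \sum_u\sum_i p_i\,\E\Big[\Big(P-1+w_i(\tau)-\sum_{k\in\cS_u}z_{k,i}(\tau)\Big)^+\Big]-\frac{2r^2U}{\Delta}.
\]
\end{lemma}

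\begin{proof}
Let $E^u_k$, $e^u$ and $V^u_\tau$ be defined as above with the request of user $u$ left out. They are independent of $d_u$, and $0\le e-e^u\le r$. By Lemma~\ref{le:stable},
\begin{equation}\label{eq:two}
\dim(V_{\tau+2\Delta}|V^u_{\tau+\Delta})\le r/\Delta,\qquad \dim(V^u_{\tau+\Delta}|V_\tau)\le r/\Delta .
\end{equation}
Define
\[
\kappa_{u,i}(V)=\dim\sum_{k\in\cS_u}\big(W_i\cap(E^u_k+V)\big).
\]
Enlarging $V$ by dimension $x$ enlarges each summand by at most $x$. Hence, for all $V$ and $V'$,
\begin{equation}\label{eq:lip}
\kappa_{u,i}(V)\le\kappa_{u,i}(V')+r\dim(V|V').
\end{equation}

Let $V=V_{\tau+2\Delta}$, and reduce $(X+V)\cap E_k$ modulo $Z_k+V$. The kernel contains $V\cap E_k$. The image contains that of every $Y_{k,u}$, because $y=x+z$ with $y\in Y_{k,u}$, $x\in X$ and $z\in Z_k$ implies $x\in X\cap E_k$. Therefore
\[
G_X(\tau+2\Delta)\ge\sum_k\dim\Big(\sum_{u:\,k\in\cS_u}Y_{k,u}\,\Big|\,Z_k+V\Big)
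\ge\sum_u\sum_{k\in\cS_u}\dim(Y_{k,u}|E^u_k+V)
\ge\sum_u\big(P-\kappa_{u,d_u}(V)\big)^+ .
\]
The second step is the chain rule, since $E_k^u$ contains $Z_k$ and every $Y_{k,v}$ with $v\ne u$. For the third, $Y_{k,u}\subseteq W_{d_u}$ allows us to replace $E_k^u+V$ by its intersection with $W_{d_u}$. We then enlarge this intersection to the sum that defines $\kappa_{u,d_u}(V)$ and use Lemma~\ref{le:direct}.

By \eqref{eq:two} and \eqref{eq:lip}, replacing $V$ by $V^u_{\tau+\Delta}$ costs at most $r^2/\Delta$ per user. As $d_u$ is independent of $V^u_{\tau+\Delta}$ and of the $E^u_k$,
\[
\E\big[(P-\kappa_{u,d_u}(V^u_{\tau+\Delta}))^+\big]=\sum_ip_i\,\E\big[(P-\kappa_{u,i}(V^u_{\tau+\Delta}))^+\big].
\]
Since $B_i\supseteq V_\tau$, the same two inequalities give $\kappa_{u,i}(V^u_{\tau+\Delta})\le\kappa_{u,i}(B_i)+r^2/\Delta$. Finally, $W_i\cap B_i$ has dimension $1-w_i$, and it has codimension $z_{k,i}$ in $W_i\cap(E_k+B_i)$. Since $E^u_k\subseteq E_k$, we get $\kappa_{u,i}(B_i)\le1-w_i+\sum_{k\in\cS_u}z_{k,i}$, which completes the proof.
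\end{proof}

\section{Optimal Average Backhaul Load}

\subsection{Load with Decoding at the Relays}

Let $\rho=1$, so that $P=1$. With $D$ as in \eqref{eq:D}, define
\begin{equation}\label{eq:Lambda}
\Lambda(M)=\inf\Big\{\sum_ip_i\,\frac{D(m_i)}{Km_i}\ :\ m_i>0,\ \sum_im_i\le M\Big\}.
\end{equation}
The function $D(m)/m=\sum_hU_h(1/m-h)^+$ is convex and nonincreasing, and hence so is $\Lambda$. Moreover, $0\le\Lambda(M')\le UN/(KM')$ for every $M'>0$. For fixed $\mu$ and $|\eta|\le1/2$, convexity then gives
\begin{equation}\label{eq:cont}
|\Lambda((1+\eta)M)-\Lambda(M)|=O(|\eta|\,U/K),
\end{equation}
uniformly in the popularity.

\begin{proposition}\label{pr:lower1}
In every network, for every popularity and every $\Delta>0$,
\[
\lin(1)\ \ge\ \Lambda\Big(M+a+\frac{2\Delta N}{K}\Big)-\gamma-\frac{r^2U}{\Delta^2}.
\]
\end{proposition}

\begin{proof}
Let $M'$ be the argument of $\Lambda$. The objective in \eqref{eq:Lambda} is the maximum over $y_{h,i}\in[0,1]$ of
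\[
\Phi(m,y)=\sum_{i,h}p_i\,y_{h,i}\,\frac{U_h}K\Big(\frac1{m_i}-h\Big).
\]
This function is continuous, convex in $m$ and linear in $y$, and $y$ ranges over a compact convex set. By the minimax theorem \cite{sion}, there is one $y$ such that $\Phi(m,y)\ge\Lambda(M')$ for all positive $m$ with $\sum_im_i\le M'$.

Number the files so that $\omega_i=p_i\sum_hy_{h,i}a_h$ is nonincreasing, and put $z_i=\sum_kz_{k,i}$. Using $(x)^+\ge y_{h,i}x$ in Lemma~\ref{le:key} for the users with $h$ relays, we obtain
\begin{equation}\label{eq:weighted}
\E[G_X(\tau+2\Delta)]\ge\E\Big[\sum_{i,h}p_iy_{h,i}U_h\,w_i(\tau)-\sum_i\omega_iz_i(\tau)\Big]-\frac{2r^2U}\Delta .
\end{equation}
We insert this into \eqref{eq:loadint} and treat the three terms for each request vector.

Let $t_i=\int_0^\infty(1-w_i)\,d\tau$ and $m_i=(t_i+2\Delta)/K$. Since $\sum_i(1-w_i)=\dim V_\tau$, \eqref{eq:phi} gives $\sum_it_i\le K(M+a)$, so that $\sum_im_i\le M'$. As $0\le w_i\le1$ and the weight decreases,
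\[
\int_0^\infty\frac{w_i(\tau)\,d\tau}{(\tau+2\Delta)^2}\ge\int_{t_i}^\infty\frac{d\tau}{(\tau+2\Delta)^2}=\frac1{Km_i}.
\]

For the second term, $z_1+\dots+z_j=G_H$ with $H=W_1+\dots+W_j$. Lemma~\ref{le:int} gives $\sum_{i\le j}\int_0^\infty z_i\,\tau^{-2}d\tau\le j$ for every $j$. The $\omega_i$ are nonnegative and nonincreasing, so summation by parts yields
\[
\sum_i\omega_i\int_0^\infty\frac{z_i(\tau)\,d\tau}{(\tau+2\Delta)^2}\le\sum_i\omega_i\le\sum_{i,h}p_iy_{h,i}\frac{hU_h}K+\gamma .
\]
The last term of \eqref{eq:weighted} integrates to $r^2U/\Delta^2$. Thus $\load\ge\E[\Phi(m,y)]-\gamma-r^2U/\Delta^2$, and the choice of $y$ proves the claim.
\end{proof}

Together with the MDS edge coded caching scheme, this gives our first result.

\begin{theorem}\label{th:one}
Consider large balanced networks, as in \eqref{eq:large}. If files are equiprobable, then
\[
\lin(1)=\frac{1}{K\mu}\sum_hU_h(1-h\mu)^++o(U/K).
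\]
If $\ln K=o(U/K)$, then $\lin(1)=\Lambda(M)+o(U/K)$ for every popularity, which may vary along the sequence.
\end{theorem}

\begin{proof}
Proposition~\ref{pr:lower1} with $\Delta=K^{2/3}$ and \eqref{eq:cont} give $\lin(1)\ge\Lambda(M)-o(U/K)$. For equiprobable files, convexity gives $\Lambda(M)=D(\mu)/(K\mu)$, and Proposition~\ref{pr:mds} achieves a load of at most $\Lambda(M)+\gamma/\mu$.

For a general popularity, fix an integer $n\ge2/\mu$. Take a nearly optimal allocation for $\Lambda(M-N/n)$ with all $m_i\le1$, and round each $m_i$ up to a multiple of $1/n$. The result fits in the caches and has no larger objective. Apply Proposition~\ref{pr:mds} separately to each of the at most $n$ classes of files with equal $m_i$, and to the users who request them.

Consider a class with fraction $m\ge1/n$ and total probability $\pi$. For each relay, the sum on the right of \eqref{eq:mds} has at most $a$ independent terms in $[0,1]$, and its mean is at most $\pi(D(m)/K+\gamma)$. By Hoeffding's lemma, the expected maximum of $K$ such sums exceeds this bound by at most $\sqrt{a\ln K/2}$. Adding the classes, we get
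\[
\lin(1)\le\Lambda(M-N/n)+n\gamma+n^2\sqrt{a\ln K/2}.
\]
For fixed $n$, the last two terms are $o(U/K)$. We conclude by letting $n$ grow and using \eqref{eq:cont}.
\end{proof}

\subsection{Load with a Larger Download}

When $\rho>1$, the relays need to decode only a part $P$ of each file, and the scheme can choose the part that is best cached. The converse accounts for this choice through a different weight in the integral.

\begin{proposition}\label{pr:lower2}
Consider any network with equiprobable files. Let $\Delta>0$, $P'=P-2r^2/\Delta$ and $b=a/U$, and let $t$ be as in \eqref{eq:phi}. If $P'>bt$, then
\[
\lin(\rho)\ \ge\ \frac{U\,P'(P'-bt)}{t\,(1+2\Delta/t)^2}.
\]
\end{proposition}

\begin{proof}
We have $\sum_iw_i=N(1+\varphi')$ and
\[
\sum_{k,i}z_{k,i}=\sum_k\dim E_k-e(V_\tau)\le N(t-\varphi+\tau\varphi').
\]
Dropping the positive parts in Lemma~\ref{le:key} gives $\E[G_X(\tau+2\Delta)]\ge U\,\E[\Gamma(\tau)]$ for almost every $\tau$, where
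\[
\Gamma(\tau)=P'-bt+(1-b\tau)\varphi'(\tau)+b\varphi(\tau).
\]
Let $\tau_0=t/P'\ge t$, so that $1-b\tau_0=(P'-bt)/P'>0$. Differentiating $\varphi/(1-b\tau)$ shows that
\[
\int_0^{\tau_0}\frac{\Gamma(\tau)\,d\tau}{(1-b\tau)^2}=t+\frac{\varphi(\tau_0)}{1-b\tau_0}-\varphi(0)\ge\frac{\varphi(\tau_0)}{1-b\tau_0}.
\]
Differentiating $\varphi/\tau$ and using $\varphi'/\tau^2\ge\varphi'/\tau_0^2$ for $\tau\ge\tau_0$ shows that
\[
\int_{\tau_0}^\infty\frac{\Gamma(\tau)\,d\tau}{\tau^2}\ge\frac{P'-bt}{\tau_0}-\frac{(1-b\tau_0)\varphi(\tau_0)}{\tau_0^2}.
\]
Define $\psi(\tau)=\tau_0^{-2}(1-b\tau_0)^2/(1-b\tau)^2$ for $\tau\le\tau_0$, and $\psi(\tau)=\tau^{-2}$ otherwise. The terms in $\varphi(\tau_0)$ cancel, and $\int_0^\infty\Gamma\psi\,d\tau\ge(P'-bt)/\tau_0$. In addition,
\[
0\le\psi(\tau)\le\frac1{\max(\tau,\tau_0)^2}\le\frac{(1+2\Delta/t)^2}{(\tau+2\Delta)^2}.
\]
Since $G_X\ge0$, the claim follows from \eqref{eq:loadint}.
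\end{proof}

The bound is met by using the two schemes on different parts of each file.

\begin{theorem}\label{th:two}
Consider large balanced networks with equiprobable files, in which every user has exactly $r\ge2$ relays, $r\mu<1$ and $Q_2=o(U/K)$. For every fixed $\rho\ge1$,
\[
\lin(\rho)=\frac UK\Big(\frac{P(P-r\mu)^+}{\mu}+o(1)\Big),\qquad P=r-(r-1)\rho .
\]
\end{theorem}

\begin{proof}
The lower bound is trivial if $P\le r\mu$. Otherwise, take $\Delta=\sqrt K$ in Proposition~\ref{pr:lower2}. By \eqref{eq:large}, $t/K\to\mu$, $bt\to r\mu$ and $P'\to P$, which gives the lower bound.

For the upper bound, let $\tilde P=\max(P,r\mu)$ and fix a small rational $\varepsilon>0$. Split each file into parts of sizes $\tilde P$ and $1-\tilde P$. Serve the first parts by Proposition~\ref{pr:mds} with $m=(\mu-\varepsilon)/\tilde P$. This takes download $\tilde P$ and load at most
\[
\tilde P\,\frac ar\,\frac{1-rm}m=\frac ar\,\frac{\tilde P(\tilde P-r\mu+r\varepsilon)}{\mu-\varepsilon}.
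\]
Serve the second parts by Proposition~\ref{pr:joint} with cache fraction $\varepsilon$ and $\beta_{u,k}=1/(r-1)$. Only sets with $|\cJ|\ge2$ contribute to $C(0)$, so $C(0)=Q_2$ and the load is $o(U/K)$.

The total cache fraction is at most $\mu$. The total download is $\tilde P+(1-\tilde P)r/(r-1)\le\rho$. Since $a/r=(1+o(1))U/K$, the result follows as $\varepsilon\to0$.
\end{proof}

\subsection{Load of Arbitrary Networks and Codes}

We now drop linearity and balance. Let $\load^\star$ be the infimum of the load over all schemes that respect given link capacities $\beta_{u,k}$. Assume that $p_i\ge\theta/N$ for all $i$ and some $\theta\in(0,1]$. This holds with $\theta=1$ for equiprobable files and with $\theta=1-\alpha$ for a Zipf distribution with exponent $0\le\alpha<1$. The balls-into-bins view of \cite{recayte} and a cut-set argument then complement Proposition~\ref{pr:joint}.

\begin{theorem}\label{th:three}
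In every network with $p_i\ge\theta/N$ for all $i$, and for every rational $\varepsilon\in(0,\mu]$,
\[
\frac{\theta\varepsilon}2\,\min\{N,\,C(\mu+\varepsilon)\}\ \le\ \load^\star\ \le\ \min\big\{N,\ 2^{r+1}\lceil1/\varepsilon\rceil^rC(\mu-\varepsilon)\big\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{pr:joint} or from broadcasting the whole library.

For the lower bound, let $\cJ$ attain $n=C(\mu+\varepsilon)$ in \eqref{eq:cong}. Each request can be generated by drawing a uniform file with probability $\theta$, and by drawing from a residual distribution otherwise. Let $\cD$ be the set of files drawn uniformly by the $n$ users counted for $\cJ$. Every file belongs to $\cD$ with the same probability, and
\[
\E|\cD|=N\big(1-(1-\theta/N)^n\big)\ge\tfrac\theta2\min(n,N).
\]
Choose one of these users for each file in $\cD$. The files $W_\cD$ are determined by $X$, the caches $Z_\cJ$, and the messages that the chosen users receive from outside $\cJ$. For each outcome of the draws, the length of $X$ is therefore at least
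\[
|\cD|-I(W_\cD;Z_\cJ)-|\cD|\big(1-|\cJ|(\mu+\varepsilon)\big).
\]
As the files are independent, $I(W_\cD;Z_\cJ)\le\sum_{i\in\cD}I(W_i;Z_\cJ|W_1,\dots,W_{i-1})$. The average of the right side is at most $H(Z_\cJ)\,\E|\cD|/N\le|\cJ|\mu\,\E|\cD|$. Hence $\load\ge\varepsilon\,\E|\cD|$.
\end{proof}

\section{Results}

We first evaluate Theorem~\ref{th:one} in the setting of \cite{recayte}, repeated over the footprint of the satellite. Each pair of relays has 100 users, of which 40 are connected to each relay alone and 20 to both. Files are equiprobable and $\mu=0.1$. For distinct requests, MDS caching costs 88 files per pair of relays. Proposition~\ref{pr:mds} serves any number of pairs with 440 files in total. This is the limit of the optimal linear load as $K$ and $N$ grow.

Theorem~\ref{th:one} also gives the asymptotically optimal placement for unequal popularity. If all users have one or two relays, $U_1>0$ and all $p_i>0$, the optimality conditions of \eqref{eq:Lambda} give
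\[
m_i=\max\Big\{\min\big(\sqrt{\lambda p_iU},\tfrac12\big),\ \min\big(\sqrt{\lambda p_iU_1},1\big)\Big\},
\]
where $\lambda$ is chosen to fill the caches. The allocation follows a square-root rule, as in \cite{hachem}, but it has a plateau at one half. At that point users with two relays need no backhaul, and further memory helps only the others.

Table~\ref{tab:trade} evaluates Theorem~\ref{th:two}. With three relays per user and $\mu=0.1$, a download overhead of $20\%$ removes about three quarters of the load. The leading term vanishes exactly when $\rho\ge r(1-\mu)/(r-1)$.

\begin{table}[h]
\centering
\caption{Limit of $\lin(\rho)/(U/K)$ in Theorem~\ref{th:two} for $\mu=0.1$}
\label{tab:trade}
\begin{tabular}{lccccccc}
$\rho$ & 1 & 1.1 & 1.2 & 1.3 & 1.4 & 1.6 & 1.8\\
\hline
$r=2$ & 8 & 6.3 & 4.8 & 3.5 & 2.4 & 0.8 & 0\\
$r=3$ & 7 & 4 & 1.8 & 0.4 & 0 & 0 & 0\\
\hline
\end{tabular}
\end{table}

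For equal link capacities, Theorem~\ref{th:three} shows that nonlinear codes cannot move this threshold, and it describes the load beyond it. Let every user have $r$ links of capacity $\beta=\rho/r$, let $r\mu<1$, and suppose that
\[
(r-j)\beta+j\mu<1<(r-j+1)\beta+(j-1)\mu
\]
for some $j\in\{1,\dots,r\}$. For $j=1$ the second inequality is not needed. Then $C(\mu\pm\varepsilon)=Q_j$ for small $\varepsilon$, so that in every topology
\[
\load^\star=\Theta\big(\min\{N,Q_j\}\big),
\]
with constants that depend only on $r$, $\beta$, $\mu$ and $\theta$.

\section{Conclusions}

We determined to leading order the optimal backhaul load of linear edge coded caching in large balanced two-tier networks. When relays decode, a single placement obtains the full MDS gain and the full multicast gain together, and coding across files brings no further improvement at this order. For equiprobable files, equally connected users and small overlaps of coverage, extra download reduces the load according to an explicit quadratic law.

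The exact constants are proved only for linear schemes and under \eqref{eq:large}. For nonlinear codes, unbalanced networks, few relays, or as many users per relay as files, we have obtained only the coarser characterization of Theorem~\ref{th:three}. We do not determine the exact load in these cases.

\end{document}
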